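# Robust Mean Estimation without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prasad, Balakrishnan and Ravikumar treat a heavy-tailed sample as a well-behaved sample with a few outliers, and estimate its mean by pruning. We show that this connection does not need independence. For an arbitrary joint law, if each one-dimensional projection of the sample admits such a decomposition, then the whole sample admits one with dimension-free parameters. Their polynomial-time algorithm consequently attains sub-Gaussian deviations and optimal contamination bias under finite variance alone. This covers martingale noise, Markov chains, dependency graphs, Gaussian copulas and linear time series. Dependence reduces the effective sample size but does not increase the bias. Given a variance bound, the algorithm needs no knowledge of the dependence, the contamination level or the confidence level. For Markov chains we prove that every term of the bound is optimal.

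## 1 Introduction

Data with heavy tails and outliers is often dependent as well. Adaptive experiments, Markov chain simulations and time series are common examples. We ask how much of the theory of robust mean estimation survives in these settings.

**Heavy-Tailed Model.** For $n$ independent vectors in $\mathbb R^p$ with mean $\mu$ and covariance $\Sigma$, the benchmark error at confidence $1-\delta$ is

$$\mathrm{OPT}_{n,\Sigma,\delta}=\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\sqrt{\frac{\|\Sigma\|\log(1/\delta)}{n}}.$$

Lugosi and Mendelson [2] attained it under finite variance, and Hopkins [3] did so in polynomial time. Prasad, Balakrishnan and Ravikumar [1] showed that a simple randomized filter also attains it. They assume bounded fourth moments and, up to logarithms, $n\gtrsim r(\Sigma)^2$, where $r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|$. Under finite variance their bound is $\sqrt{\operatorname{tr}\Sigma\,\log(p/\delta)/n}$.

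**Contamination Model.** When an $\epsilon$ fraction of the data is corrupted, an additional error of order $\sqrt{\|\Sigma\|\epsilon}$ is unavoidable. The filter has this bias in Huber's model [1]. Diakonikolas, Kane and Pensia [4] obtained $\mathrm{OPT}_{n,\Sigma,\delta}+\sqrt{\|\Sigma\|\epsilon}$ against an adaptive adversary by filtering block means; see also [5, 6]. Oliveira, Rico and Thompson [7] recently obtained this rate by reweighting the raw observations. All these results assume that the clean observations are independent.

**Contributions.** We remove that assumption.

1. We give a condition on one-dimensional projections that guarantees an oracle decomposition in $\mathbb R^p$ (Theorem 1). The condition is necessary and sufficient for the projections themselves to admit such decompositions (Corollary 1).
2. Under this condition, with a parameter $\tau\ge1$ measuring dependence, the filter of [1] satisfies (Theorem 3)
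$$\|\hat\theta-\mu\|\lesssim \mathrm{OPT}_{n/\tau,\Sigma,\delta}+\sqrt{\|\Sigma\|\epsilon}.\tag{1}$$
3. We verify the condition in five models without losing logarithmic factors. For martingale noise $\tau=1$. For a Markov chain with absolute spectral gap $\gamma$ we have $\tau=1/\gamma$, and (1) is minimax optimal. Without contamination, $O(\log(1/\delta))$-wise independence suffices for the sub-Gaussian rate.

For independent data, the rate (1) is already known. To our knowledge, no polynomial-time estimator was known to attain it in these dependent models.

**Related Work.** Median-of-means has been studied for mixing sequences [8], and robust univariate estimation under martingale dependence in [9]. For vector martingales with finite variance, the truncation estimator of [10] has error of order $\sqrt{\operatorname{tr}\Sigma\,\log(1/\delta)/n}$.

We borrow several ideas. Bahmani [11] used the empirical characteristic function for robust mean estimation with independent data. Gaussian perturbation of directions is due to Catoni and Giulini [12]. We combine it with Steinhaus's difference-set argument and a classical subadditivity property of negative definite functions [13]. Gaussian averaging was used to pass from directions to positive semidefinite matrices in [5, 6]. The analysis of random removal follows [1, 14].

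**Notation and some definitions.** The clean sample $x_1,\dots,x_n\in\mathbb R^p$ has an arbitrary joint law. The target is a fixed vector $\mu$, and $z_j=x_j-\mu$.

We observe $y_1,\dots,y_n$, produced by an adversary who sees the clean sample and replaces at most $\epsilon n$ points. The algorithm's random choices are independent of both samples. Huber's model is covered up to constants, since it replaces at most $2\epsilon n+\log(1/\delta)$ points with probability $1-\delta$.

We write $\|\cdot\|$ for the Euclidean and operator norms. The symbols $c,C$ and $\lesssim$ refer to universal constants.

## 2 An Oracle Mixture Model for Dependent Data

The oracle of [1] keeps the samples in a ball around $\mu$. Ours keeps those in a data-dependent ellipsoid. Its existence is governed by the function

$$\psi(\theta)=\sum_{j=1}^n\bigl(1-e^{\mathrm i\langle\theta,z_j\rangle}\bigr).$$

**Definition 1.** Let $\tau\ge1$, and let $\Sigma$ be a positive semidefinite matrix, possibly random. The clean sample is *$(\Sigma,\tau)$-regular at level $\ell$* if, for each fixed $\theta\in\mathbb R^p$,

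$$\Pr\bigl(|\psi(\theta)|>n\,\theta^\top\Sigma\theta+\tau\ell\bigr)\le e^{-\ell}.$$

It is *$(\Sigma,\tau)$-regular* if this holds at every level $\ell\ge1$.

This is a tail bound for a single sum of bounded scalars. Throughout, $\sigma,r>0$ are deterministic numbers such that, almost surely,

$$\|\Sigma\|\le\sigma^2,\qquad \operatorname{tr}\Sigma\le\sigma^2r.$$

For nonrandom $\Sigma\ne0$ one may take $\sigma^2=\|\Sigma\|$ and $r=r(\Sigma)$.

**Theorem 1.** *Let $\ell\ge4$, and suppose the sample is $(\Sigma,\tau)$-regular at level $2\ell$. With probability at least $1-e^{-\ell}$, there is a matrix $M\succeq0$ such that $G=\{j:z_j^\top Mz_j\le2\}$ satisfies*

$$|G^c|\le160\,\tau\ell,\qquad \Bigl\|\sum_{j\in G}z_jz_j^\top\Bigr\|\le880\,n\sigma^2\Bigl(1+\frac r\ell\Bigr),\qquad \Bigl\|\sum_{j\in G}z_j\Bigr\|\le680\,\sigma\sqrt{n\tau(r+\ell)}.$$

**Remark:** This replaces Theorems 1 and 3 of [1]. Under finite variance, their bounds have an extra factor $r^{1/4}$ in the confidence term and a factor $\log p$ in the covariance. Neither appears here.

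Regularity is equivalent to the existence of a one-dimensional oracle in each direction.

**Corollary 1.** *For nonrandom $\Sigma$, the following are equivalent, up to multiplying $\Sigma$ and $\tau$ by universal constants.*

1. *The sample is $(\Sigma,\tau)$-regular.*
2. *For each $\theta$ and each $\ell\ge1$, with probability at least $1-e^{-\ell}$ some set $G$ with $|G^c|\le\tau\ell$ satisfies*
$$\sum_{j\in G}\langle\theta,z_j\rangle^2\le n\,\theta^\top\Sigma\theta,\qquad \Bigl|\sum_{j\in G}\langle\theta,z_j\rangle\Bigr|\le\sqrt{\tau\ell\,n\,\theta^\top\Sigma\theta}.$$

We next give examples. None needs a moment beyond the second.

**Proposition 1.** *In cases (a)–(d), the sample is $(C\Sigma,C\tau)$-regular.*

**(a) Martingale noise.** *The sample is adapted to a filtration $(\mathcal F_j)$ and $\mathbb E[x_j\mid\mathcal F_{j-1}]=\mu$. Here $\tau=1$ and $\Sigma=\frac1n\sum_j\operatorname{Cov}(x_j\mid\mathcal F_{j-1})$.*

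**(b) Hölder-type dependence.** *Each $x_j$ has mean $\mu$, and all bounded measurable $f_j\ge0$ satisfy*
$$\mathbb E\prod_jf_j(x_j)\le\prod_j\bigl(\mathbb Ef_j(x_j)^\tau\bigr)^{1/\tau}.$$
*Here $\Sigma=\frac1n\sum_j\operatorname{Cov}(x_j)$.*

**(c) Markov chains.** *We have $x_j=f(Z_j)$, with mean $\mu$ and covariance $\Sigma$, where $(Z_j)$ is a stationary Markov chain with kernel $K$ and law $\pi$. Writing $\Pi$ for expectation under $\pi$, we have $\|K^{t_0}-\Pi\|_{L^2(\pi)}\le1-\gamma$ for some integer $t_0\ge1$ and $\gamma\in(0,1]$. Here $\tau=t_0/\gamma$.*

**(d) Linear processes.** *We have $x_j=\mu+\sum_{k\ge0}A_k\xi_{j-k}$, where the innovations are independent and centered, with identity covariance. Here $\tau\ge1$ is any number for which $\Sigma=\sum_{k\ge0}e^{k/\tau}A_kA_k^\top$ is finite.*

**(e) Limited independence.** *If the $x_j$ have mean $\mu$ and are $q$-wise independent, then the sample is $(C\Sigma,C)$-regular at every level $1\le\ell\le q-2$, with $\Sigma$ as in (b).*

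**Remark:** In (a), the conditional covariances may depend on the past in any way. We only need bounds on the trace and norm of their average. Case (c) does not require reversibility, and (d) does not require mixing.

The inequality in (b) holds in each of the following situations:

- The sample has a dependency graph of maximum degree $\tau-1$. This follows by coloring the graph and applying Hölder's inequality.
- The observations are functions of independent sources, each of which affects at most $\tau$ observations [15].
- Each $x_j$ is a function of a standard Gaussian vector $g_j$, and $(g_1,\dots,g_n)$ is jointly Gaussian with covariance of norm at most $\tau$ [16].

## 3 Efficient Estimators

We use the filter of [1], with a choice of two stopping rules.

> **Algorithm 1 (Filtering).** Start with $S=\{1,\dots,n\}$ and repeat:
>
> 1. Compute $\hat\theta_S=|S|^{-1}\sum_{j\in S}y_j$.
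> 2. Compute the top eigenvalue $\lambda$ and a corresponding unit eigenvector $v$ of $\sum_{j\in S}(y_j-\hat\theta_S)(y_j-\hat\theta_S)^\top$.
> 3. If $\lambda=0$ or the stopping rule applies, return $\hat\theta_S$.
> 4. Remove one index $j\in S$, chosen with probability $\langle v,y_j-\hat\theta_S\rangle^2/\lambda$.
>
> *Threshold rule:* stop when $\lambda<10^4\sigma^2|S|$.
>
> *Budget rule:* stop after $m$ removals.

The threshold rule is the one analyzed in [1], and the budget rule is the one used in its experiments. The following variant of [1, Theorem 2] handles both. Let $S_t$ and $\lambda_t$ denote the set and the eigenvalue after $t$ steps without a stopping rule. If $\lambda_t=0$, we leave the set unchanged from then on.

**Theorem 2.** *Fix $y_1,\dots,y_n$. Suppose a set $H$ satisfies $|H^c|\le b$ and $\|\sum_{j\in H}(y_j-\mu)(y_j-\mu)^\top\|\le\Lambda$. Let $m$ be an integer with $4b\le m\le n/4$. Then $\lambda_m\le4\Lambda$ with probability at least $1-e^{-m/8}$. Moreover, for every $t\le m$,*

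$$\|\hat\theta_{S_t}-\mu\|\le\frac2n\Bigl(\Bigl\|\sum_{j\in H}(y_j-\mu)\Bigr\|+\sqrt{t\Lambda}+\sqrt{b\lambda_t}\Bigr).$$

Combining Theorems 1 and 2 gives our main result.

**Theorem 3.** *Suppose the clean sample is $(\Sigma,\tau)$-regular, and let $\delta\in(0,1/2)$.*

**(A)** *If $\epsilon+\tau(r+\log(1/\delta))/n\le c$, then with probability at least $1-\delta$ the threshold rule stops after $O(\epsilon n+\tau r+\tau\log(1/\delta))$ removals, and its output satisfies*

$$\|\hat\theta-\mu\|\lesssim\sigma\sqrt{\frac{\tau r}{n}}+\sigma\sqrt{\frac{\tau\log(1/\delta)}{n}}+\sigma\sqrt\epsilon.$$

**(B)** *If $C(\epsilon n+\tau\log(1/\delta))\le m\le n/4$, then with probability at least $1-\delta$ the output of the budget rule satisfies*

$$\|\hat\theta-\mu\|\lesssim\sigma\sqrt{\frac{\tau r}{n}}+\sigma\sqrt{\frac mn}.$$

*Part (B) needs regularity only at the level $m/(640\tau)$.*

**Remark:** The threshold rule uses only $\sigma$, so it adapts to $\epsilon$, $\delta$, $r$ and $\tau$. The budget rule needs no information about $\Sigma$ and no restriction on $r$. With the smallest admissible $m$, it gives the same bound as (A). Neither rule uses the order of the observations or their dependence structure.

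### 3.1 Heavy-Tailed Estimation

Taking $\epsilon=0$ in Theorem 3(B) and applying Proposition 1 gives the following.

**Corollary 2.** *Let $m=\lceil C\log(1/\delta)\rceil\le n/4$. Suppose the sample has martingale noise as in (a), or is $m$-wise independent as in (e). After $m$ removals, with probability at least $1-\delta$,*

$$\|\hat\theta-\mu\|\lesssim\sigma\sqrt{r/n}+\sigma\sqrt{\log(1/\delta)/n}.$$

This is the conclusion of [1, Corollary 3], without its assumptions of independence, fourth moments and small effective rank.

### 3.2 Adversarial Contamination

Theorem 3 and Proposition 1 give (1) in all the models (a)–(d). In (a), $\|\Sigma\|$ and $\operatorname{tr}\Sigma$ are replaced by their deterministic bounds. For example, a Markov chain with $\|K-\Pi\|\le1-\gamma$ has error

$$\|\hat\theta-\mu\|\lesssim\sqrt{\frac{\operatorname{tr}\Sigma}{\gamma n}}+\sqrt{\frac{\|\Sigma\|\log(1/\delta)}{\gamma n}}+\sqrt{\|\Sigma\|\epsilon}.\tag{2}$$

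The last term does not involve $\gamma$. With the budget rule, (2) holds whenever $\epsilon+\log(1/\delta)/(\gamma n)\le c$.

When outliers are rare, we can also adapt to the long-run covariance. Write $\Sigma_B=B^{-1}\operatorname{Cov}(x_1+\dots+x_B)$.

**Corollary 3.** *For the chain above, let $m=\lceil C(\epsilon n+\log(1/\delta))\rceil$ and $B=\lfloor n/(4m)\rfloor$, and suppose $B\ge1/\gamma$. Apply the budget rule to the means of the first $4m$ consecutive blocks of length $B$. With probability at least $1-\delta$,*

$$\|\hat\theta-\mu\|\lesssim\mathrm{OPT}_{n,\Sigma_B,\delta}+\sqrt{\|\Sigma_B\|\epsilon}.$$

This estimator uses neither $\gamma$ nor $\Sigma$. Its stochastic terms can be much smaller than those of (2), but its bias bound can be larger by a factor of order $\gamma^{-1/2}$.

## 4 Optimality of the Bias and the Deviation

No term in (2) can be improved over the class of chains with a given gap.

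**Proposition 2.** *Fix $\Sigma\succeq0$ with $\Sigma\neq0$, $\gamma\in(0,1]$, $n\ge1/\gamma$, $\epsilon\in[0,1/2]$ and $\delta\le c$. For every estimator, there are a stationary chain with $\|K-\Pi\|\le1-\gamma$ and covariance at most $\Sigma$, and an adversary, such that with probability at least $\delta$,*

$$\|\hat\theta-\mu\|\gtrsim\mathrm{OPT}_{\gamma n,\Sigma,\delta}+\sqrt{\|\Sigma\|\epsilon}.$$

Also, regularity cannot be replaced by an assumption on correlations alone.

**Proposition 3.** *Let $n$ be even and $\delta\le1/4$. For every estimator, there are uncorrelated real variables $x_1,\dots,x_n$, with a common mean and variance at most $2$, on which its error is at least $1/\sqrt{4\delta n}$ with probability at least $\delta$.*

## 5 Conclusion

Pruning attains sub-Gaussian deviations in $\mathbb R^p$ whenever every projection of the sample has a one-dimensional oracle. A scalar tail bound for a dependent process therefore yields an efficient robust estimator of its mean.

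We have not optimized constants, and our bias bound does not improve under higher moments. It remains open whether an efficient estimator can combine the stochastic terms of Corollary 3 with the bias in (2).

## References

1. A. Prasad, S. Balakrishnan, P. Ravikumar. A unified approach to robust mean estimation. arXiv:1907.00927, 2019.
2. G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.
3. S. B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*, 2020.
4. I. Diakonikolas, D. M. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*, 2020.
5. J. Depersin, G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*, 2022.
6. S. B. Hopkins, J. Li, F. Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. *NeurIPS*, 2020.
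7. R. I. Oliveira, Z. F. Rico, P. Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.
8. M. Lerasle, R. I. Oliveira. Robust empirical mean estimators. Preprint, 2011.
9. H. Wang, A. Ramdas. Huber-robust confidence sequences. *AISTATS*, 2023.
10. J. Whitehouse, B. Chugg, D. Martinez-Taboada, A. Ramdas. Mean estimation in Banach spaces under infinite variance and martingale dependence. Preprint, 2024.
11. S. Bahmani. Nearly optimal robust mean estimation via empirical characteristic function. *Bernoulli*, 2021.
12. O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.
13. C. Berg, G. Forst. *Potential Theory on Locally Compact Abelian Groups*. Springer, 1975.
14. H. Xu, C. Caramanis, S. Mannor. Outlier-robust PCA: the high-dimensional case. *IEEE Trans. Inform. Theory*, 2013.
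15. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.
16. W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.
17. C. A. León, F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.*, 2004.
18. B. Jiang, Q. Sun, J. Fan. Bernstein's inequality for general Markov chains. Preprint, 2018.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We first turn the pointwise bound on $\psi$ into a uniform one, and then construct the ellipsoid.

**Lemma 1.** *The function $\sqrt{|\psi|}$ is even and subadditive.*

*Proof.* Evenness follows from $\psi(-\theta)=\overline{\psi(\theta)}$. For subadditivity, use

$$1-e^{\mathrm i(a+a')}=(1-e^{\mathrm ia})+(1-e^{\mathrm ia'})-(1-e^{\mathrm ia})(1-e^{\mathrm ia'}).$$

Since $\sum_j|1-e^{\mathrm i\langle\theta,z_j\rangle}|^2=2\operatorname{Re}\psi(\theta)\le2|\psi(\theta)|$, summing over $j$ and applying Cauchy–Schwarz gives

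$$|\psi(\theta+\theta')|\le|\psi(\theta)|+|\psi(\theta')|+2\sqrt{|\psi(\theta)|\,|\psi(\theta')|}.\qquad\square$$

**Lemma 2.** *Under the assumptions of Theorem 1, with probability at least $1-e^{-\ell}$,*

$$|\psi(u)|\le40\tau\ell+80n\sigma^2(1+r/\ell)\|u\|^2\qquad\text{for all }u\in\mathbb R^p.$$

*Proof.* Let $g\sim N(0,I_p)$ be independent of the sample and of $\Sigma$, and put

$$\alpha^2=\frac{\tau\ell}{n\sigma^2(r+\ell)}.$$

Apply regularity at level $2\ell$ to $\theta=\alpha g$, for each value of $g$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-\ell}$ the sample satisfies

$$\Pr\nolimits_g\bigl(|\psi(\alpha g)|>n\alpha^2g^\top\Sigma g+2\tau\ell\bigr)\le e^{-\ell}.$$

Fix such a sample and its matrix $\Sigma$.

The function $g\mapsto\|\Sigma^{1/2}g\|$ is $\sigma$-Lipschitz and has mean at most $\sigma\sqrt r$. By Gaussian concentration, with probability at least $1-e^{-\ell}$,

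$$g^\top\Sigma g\le\sigma^2(\sqrt r+\sqrt{2\ell})^2\le3\sigma^2(r+\ell).$$

Hence the set $E=\{g:|\psi(\alpha g)|\le5\tau\ell\}$ satisfies $\Pr_g(g\notin E)\le2e^{-\ell}$.

Take any $w$ with $\|w\|^2\le\ell/2$. A change of measure and Cauchy–Schwarz give

$$\Pr\nolimits_g(g+w\notin E)=\mathbb E_g\bigl[\mathbf 1\{g\notin E\}e^{\langle g,w\rangle-\|w\|^2/2}\bigr]\le\sqrt{2e^{-\ell}e^{\|w\|^2}}\le\sqrt2\,e^{-\ell/4}.$$

For $\ell\ge4$ we have $2e^{-\ell}+\sqrt2e^{-\ell/4}<1$. So some $g$ has both $g\in E$ and $g+w\in E$. Lemma 1 then gives $|\psi(\alpha w)|\le20\tau\ell$.

We have shown that $|\psi|\le20\tau\ell$ on the ball of radius $R=\alpha\sqrt{\ell/2}$. Any $u$ is a sum of $\lceil\|u\|/R\rceil$ vectors in this ball. By Lemma 1 again,

$$|\psi(u)|\le20\tau\ell\,(1+\|u\|/R)^2\le40\tau\ell\,(1+\|u\|^2/R^2).$$

Finally, $40\tau\ell/R^2=80n\sigma^2(1+r/\ell)$. $\square$

**Lemma 3.** *Let $k,\Lambda>0$, and suppose $|\psi(u)|\le k+\Lambda\|u\|^2$ for all $u$. Then there is $M\succeq0$ such that $G=\{j:z_j^\top Mz_j\le2\}$ satisfies*

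$$|G^c|\le4k,\qquad\Bigl\|\sum_{j\in G}z_jz_j^\top\Bigr\|\le11\Lambda,\qquad\Bigl\|\sum_{j\in G}z_j\Bigr\|\le12\sqrt{k\Lambda}.$$

*Proof.* For $M\succeq0$, the formula for the Gaussian characteristic function gives

$$F(M):=\sum_j\bigl(1-e^{-z_j^\top Mz_j/2}\bigr)=\mathbb E_{u\sim N(0,M)}\operatorname{Re}\psi(u)\le k+\Lambda\operatorname{tr}M.$$

Let $M$ maximize $F(M)-2\Lambda\operatorname{tr}M$ over $M\succeq0$. A maximizer exists because $F$ is continuous and bounded.

*Size of $G^c$.* Comparison with the zero matrix gives $2\Lambda\operatorname{tr}M\le F(M)\le k+\Lambda\operatorname{tr}M$. Thus $\Lambda\operatorname{tr}M\le k$ and $F(M)\le2k$. Each $j\notin G$ contributes at least $1-e^{-1}>1/2$ to $F(M)$, so $|G^c|\le4k$.

*Second moment.* For a unit vector $v$, the derivative of the objective in the feasible direction $vv^\top$ is nonpositive. That is,

$$\frac12\sum_je^{-z_j^\top Mz_j/2}\langle v,z_j\rangle^2\le2\Lambda.$$

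The exponential factor is at least $e^{-1}$ on $G$. Hence $\sum_{j\in G}\langle v,z_j\rangle^2\le4e\Lambda\le11\Lambda$.

*Mean.* Put $u=\sqrt{k/\Lambda}\,v$. Since $|a-\sin a|\le a^2/2$,

$$\Bigl|\sum_{j\in G}\langle u,z_j\rangle\Bigr|\le|\operatorname{Im}\psi(u)|+|G^c|+\frac12\sum_{j\in G}\langle u,z_j\rangle^2\le2k+4k+5.5k.$$

Divide by $\sqrt{k/\Lambda}$ and maximize over $v$. $\square$

Theorem 1 follows from Lemmas 2 and 3 with $k=40\tau\ell$ and $\Lambda=80n\sigma^2(1+r/\ell)$. $\square$

### A.2 Proof of Corollary 1

Assume statement 1. The scalars $\langle\theta,x_j\rangle$ are $(\theta^\top\Sigma\theta,\tau)$-regular. Statement 2 follows from Theorem 1 with $\sigma^2=\theta^\top\Sigma\theta$, $r=1$, and $\max(\ell,4)$ in place of $\ell$. If $\theta^\top\Sigma\theta=0$, let $\sigma\downarrow0$ and use that there are only finitely many sets $G$.

Conversely, assume statement 2, and put $s=\theta^\top\Sigma\theta$. Using $|1-e^{\mathrm ia}+\mathrm ia|\le a^2/2$ on $G$ and $|1-e^{\mathrm ia}|\le2$ off $G$, we get

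$$|\psi(\theta)|\le2\tau\ell+\sqrt{\tau\ell ns}+ns/2\le ns+3\tau\ell.\qquad\square$$

### A.3 Proof of Theorem 2

We use the following consequence of Cauchy–Schwarz:

$$\Bigl\|\sum_{j\in J}a_j\Bigr\|^2\le|J|\,\Bigl\|\sum_{j\in J}a_ja_j^\top\Bigr\|.\tag{3}$$

Fix $t\le m$, and write $S=S_t$ and $I=S\cap H$. Then $|I|\ge n-m-b\ge n/2\ge4b$. The residuals over $S$ sum to zero, so (3) gives

$$|I|\,\|\hat\theta_I-\hat\theta_S\|=\Bigl\|\sum_{j\in S\setminus H}(y_j-\hat\theta_S)\Bigr\|\le\sqrt{b\lambda_t}.\tag{4}$$

Since $|H\setminus I|\le t$, (3) also gives

$$|I|\,\|\hat\theta_I-\mu\|\le\Bigl\|\sum_{j\in H}(y_j-\mu)\Bigr\|+\sqrt{t\Lambda}.$$

Adding these inequalities proves the error bound.

Now suppose $\lambda_t>4\Lambda$. The mean minimizes a sum of squared deviations, so by (4),

$$\sum_{j\in I}\langle v,y_j-\hat\theta_S\rangle^2=\sum_{j\in I}\langle v,y_j-\hat\theta_I\rangle^2+|I|\langle v,\hat\theta_I-\hat\theta_S\rangle^2\le\Lambda+\frac{b\lambda_t}{|I|}<\frac{\lambda_t}2.$$

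The next index removed therefore lies outside $H$ with conditional probability at least $1/2$.

Call step $t\in\{0,\dots,m-1\}$ a success if $\lambda_t\le4\Lambda$ or if it removes an index outside $H$. The number of successes stochastically dominates $\mathrm{Bin}(m,1/2)$.

The sequence $\lambda_t$ is nonincreasing, because deleting a point and recentering can only decrease each sum of squares. So if $\lambda_m>4\Lambda$, there were at most $b\le m/4$ successes. By Hoeffding's inequality, this has probability at most $e^{-m/8}$. $\square$

### A.4 Proof of Theorem 3

Let $\ell\ge\max\{4,\log(2/\delta)\}$, to be chosen below. Condition on clean and observed samples for which the conclusion of Theorem 1 holds. Let $H$ consist of the uncorrupted indices in $G$. It satisfies the hypotheses of Theorem 2 with

$$b=\epsilon n+160\tau\ell,\qquad\Lambda=880n\sigma^2(1+r/\ell).$$

By (3),

$$\Bigl\|\sum_{j\in H}(y_j-\mu)\Bigr\|\le680\sigma\sqrt{n\tau(r+\ell)}+\sqrt{\epsilon n\Lambda}.\tag{5}$$

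If $m\ge4b$, then $e^{-m/8}\le e^{-\ell}$. The total failure probability in Theorems 1 and 2 is then at most $\delta$.

*Part (A).* Take $\ell=r+4+\log(1/\delta)$ and $m=\lceil4b\rceil$. For small enough $c$ we have $m\le n/4$. Also $\Lambda\le1760n\sigma^2$. On the event of Theorem 2,

$$\frac{\lambda_m}{|S_m|}\le\frac{4\Lambda}{3n/4}<10^4\sigma^2.$$

So the algorithm stops at some $t\le m$, where $\lambda_t\le10^4\sigma^2n$. By Theorem 2 and (5), its error is $O(\sigma\sqrt{m/n})$. Since $m\lesssim\epsilon n+\tau r+\tau\log(1/\delta)$, this is the stated bound.

*Part (B).* Take $\ell=m/(1280\tau)$. For large enough $C$, this choice of $\ell$ is admissible and $4b=4\epsilon n+m/2\le m$. On the event $\lambda_m\le4\Lambda$, Theorem 2 and (5) give

$$\|\hat\theta-\mu\|\lesssim\sigma\sqrt{\frac{\tau(r+\ell)}n}+\frac{\sqrt{m\Lambda}}n.$$

The result follows because $\tau\ell\le m$ and $m\Lambda=880n\sigma^2(m+1280\tau r)$. $\square$

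## Appendix B: Additional Proofs

### B.1 Proof of Proposition 1

Fix $\theta$. Write $a_j=\langle\theta,z_j\rangle$ and $s=\theta^\top\Sigma\theta$. For $h\in\{1-\cos,\ \sin,\ -\sin\}$, let $T_h=\sum_jh(a_j)$.

Each such $h$ is 1-Lipschitz, satisfies $|h|\le2$, and has range of length $2$. Moreover,

$$|h(a)-h'(0)a|\le a^2/2,\qquad h(a)^2\le a^2,\qquad e^{h(a)}\le1+h'(0)a+2a^2.\tag{6}$$

The last inequality follows from the first two and $e^x\le1+x+1.1x^2$ for $|x|\le2$.

For (a)–(d), it suffices to find universal constants $C_1,C_2$ such that, for all three functions $h$,

$$\mathbb E\exp\Bigl(\frac{T_h-C_1ns}{C_2\tau}\Bigr)\le2.\tag{7}$$

Indeed, $|\psi(\theta)|\le T_{1-\cos}+\max(T_{\sin},T_{-\sin})$. Markov's inequality and a union bound then give $|\psi(\theta)|\le2C_1ns+2C_2\tau(\ell+\log6)$ with probability at least $1-e^{-\ell}$.

**(a)** By (6),

$$\mathbb E[e^{h(a_j)}\mid\mathcal F_{j-1}]\le\exp\bigl(2\,\mathbb E[a_j^2\mid\mathcal F_{j-1}]\bigr).$$

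Successive conditioning gives $\mathbb Ee^{T_h-2ns}\le1$. This remains valid when $s$ is random.

**(b)** Take $f_j(x_j)=e^{h(a_j)/\tau}$. By (6),

$$\mathbb Ee^{T_h/\tau}\le\prod_j(1+2\,\mathbb Ea_j^2)^{1/\tau}\le e^{2ns/\tau}.$$

**(c)** We use the operator method of [17, 18]. If $s>1/2$, then $T_h\le2n\le4ns$ and (7) is immediate. So assume $s\le1/2$, and first let $t_0=1$.

Regard $Y=h(\langle\theta,f-\mu\rangle)$ as a function on the state space, and take expectations under $\pi$. By (6), $\mathbb EY\le s/2$ and $\mathbb EY^2\le s$. Put

$$W=Y-2s,\qquad\beta=\gamma/8,\qquad D=e^{\beta Y/2},\qquad\rho=e^{2\beta s}.$$

Then $W\le2$, $\mathbb EW\le-3s/2$ and $\mathbb EW^2\le2s+8s^2\le6s$. Since $(1-x)^{-1}\le1+x+2x^2$ for $x\le1/2$,

$$\mathbb E(1-W/8)^{-1}\le1+\mathbb EW/8+\mathbb EW^2/32\le1.$$

We also have the pointwise bound

$$\rho-(1-\gamma)D^2=D^2(e^{-\beta W}-1+\gamma)\ge\gamma D^2(1-W/8).$$

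For $\varphi\in L^2(\pi)$, these two inequalities and Cauchy–Schwarz give

$$\gamma(\mathbb ED\varphi)^2\le\gamma\,\mathbb E\bigl[(1-W/8)D^2\varphi^2\bigr]\le\rho\,\mathbb E\varphi^2-(1-\gamma)\mathbb ED^2\varphi^2.$$

Define $N(\varphi)^2=\gamma(\mathbb E\varphi)^2+(1-\gamma)\mathbb E\varphi^2$. The last display says that $N(D\varphi)^2\le\rho\,\mathbb E\varphi^2$. The gap assumption gives

$$|\langle\varphi,K\varphi'\rangle|\le|\mathbb E\varphi|\,|\mathbb E\varphi'|+(1-\gamma)\sqrt{\operatorname{Var}\varphi\operatorname{Var}\varphi'}\le N(\varphi)N(\varphi').$$

Viewing $D$ as a multiplication operator, we conclude that $\|DKD\|\le\rho$. Therefore

$$\mathbb Ee^{\beta T_h}=\langle D\mathbf 1,(DKD)^{n-1}D\mathbf 1\rangle\le e^{2\beta}\rho^{n-1}\le2e^{2\beta ns}.$$

For general $t_0$, each residue class of indices modulo $t_0$ is a stationary chain with kernel $K^{t_0}$. Applying the last bound to each class and using Hölder's inequality gives $\mathbb Ee^{\beta(T_h-2ns)/t_0}\le2$. So (7) holds with $C_1=4$ and $C_2=8$.

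**(d)** For an integer $u\le n$, replace $\xi_u$ by an independent copy $\xi_u'$. Let $\Delta_u$ be $T_h$ minus its value after this replacement. Put $u_+=\max(u,1)$ and

$$\eta_{j,u}=\langle\theta,A_{j-u}(\xi_u-\xi_u')\rangle,\qquad\omega_u=\Bigl(\frac1\tau\sum_{j=u_+}^ne^{(j-u_+)/\tau}\eta_{j,u}^2\Bigr)^{1/2}.$$

Since $j-u_+\le j-u$, the definition of $\Sigma$ gives $\sum_u\mathbb E\omega_u^2\le2ns/\tau$.

Fix an integer $J\ge0$. In the sum below, bound the first $J$ terms by $2$ and the rest by Cauchy–Schwarz. Using $\sum_{k\ge0}e^{-k/\tau}\le2\tau$, we get

$$|\Delta_u|\le\sum_{j=u_+}^n\min(|\eta_{j,u}|,2)\le2J+\sqrt2\,\tau\omega_ue^{-J/(2\tau)}.$$

Choose $J=0$ if $\omega_u\le1$, and $J=\lceil2\tau\log\omega_u\rceil$ otherwise. In both cases,

$$|\Delta_u|\le9\tau\log(1+\omega_u).$$

Let $\mathcal F_u$ be generated by the innovations up to time $u$. The Doob increments of $T_h$ are $D_u=\mathbb E[\Delta_u\mid\mathcal F_u]$. Also $\mathbb E[\Delta_u\mid\mathcal F_{u-1}]=0$, and $\omega_u$ is independent of $\mathcal F_{u-1}$. Using Jensen's inequality, $e^x\le1+x+x^2e^{|x|}/2$, and $(1+\omega)\log^2(1+\omega)\le\omega^2$, we obtain

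$$\mathbb E[e^{D_u/(9\tau)}\mid\mathcal F_{u-1}]\le\mathbb E[e^{\Delta_u/(9\tau)}\mid\mathcal F_{u-1}]\le1+\tfrac12\mathbb E\omega_u^2.$$

By reverse martingale convergence and Kolmogorov's zero–one law, $\mathbb E[T_h\mid\mathcal F_u]\to\mathbb ET_h$ as $u\to-\infty$. Since $T_h$ is bounded, successive conditioning and bounded convergence give

$$\mathbb Ee^{(T_h-\mathbb ET_h)/(9\tau)}\le e^{ns/\tau}.$$

Finally, $\operatorname{Cov}(x_j)\preceq\Sigma$, so $\mathbb ET_h\le ns/2$ by (6). This proves (7) with $C_1=10$ and $C_2=9$.

**(e)** An independent sample with the same marginals satisfies (b) with $\tau=1$. Integrating its tail bound gives $(\mathbb E|\psi(\theta)|^k)^{1/k}\le C(ns+k)$ for all $k\ge1$.

For even $k\le q$, each term in the expansion of $|\psi|^k=(\psi\bar\psi)^{k/2}$ involves at most $k$ observations. The same moment bound therefore holds under $q$-wise independence. Take $k=2\lceil\ell/2\rceil$. Markov's inequality gives

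$$\Pr\bigl(|\psi(\theta)|>eC(ns+k)\bigr)\le e^{-k}\le e^{-\ell},$$

and $k\le3\ell$. $\square$

### B.2 Proof of Corollary 3

The blocks $(Z_{(j-1)B+1},\dots,Z_{jB})$ form a stationary Markov chain. Let $\varphi$ be a centered function of block $j+2$, and let $\varphi_0$ be its conditional expectation given the first state of that block. The conditional expectation of $\varphi$ given block $j$ is $(K^{B+1}\varphi_0)(Z_{jB})$. Its $L^2$ norm is at most $(1-\gamma)^{B+1}\|\varphi\|_{L^2}\le e^{-1}\|\varphi\|_{L^2}$.

By Proposition 1(c) with $t_0=2$, the clean block means are $(C\Sigma_B/B,C)$-regular. At most $\epsilon n$ of them are corrupted. Theorem 3(B), with sample size $4m$, gives

$$\|\hat\theta-\mu\|\lesssim\sqrt{\frac{\operatorname{tr}\Sigma_B}{Bm}}+\sqrt{\frac{\|\Sigma_B\|}{B}}.$$

The result follows from $Bm\ge n/8$. $\square$

### B.3 Proof of Proposition 2

It suffices to obtain each of the three terms separately. The constructions are standard.

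*Stochastic terms.* Take $\pi=N(\mu,\Sigma)$ and $K=(1-\gamma)I+\gamma\Pi$. This chain repeats its state with probability $1-\gamma$ and otherwise draws a fresh one. The number $N$ of draws has mean at most $2\gamma n$, so $N\le4\gamma n$ with probability at least $1/2$.

Reveal the times of the draws to the estimator, which then has $N$ independent Gaussian observations. Under the prior $\mu\sim N(0,aI)$, the posterior is Gaussian, and its covariance tends to $\Sigma/N$ as $a\to\infty$. By Anderson's inequality, among balls of a given radius, the one centered at the posterior mean has the most posterior mass. Hence, for $g\sim N(0,I_p)$ and $t>0$,

$$\sup_\mu\Pr(\|\hat\theta-\mu\|>t)\ge\tfrac12\Pr\bigl(\|\Sigma^{1/2}g\|>t\sqrt{4\gamma n}\bigr).$$

The Paley–Zygmund inequality gives $\Pr(\|\Sigma^{1/2}g\|^2>\tfrac12\operatorname{tr}\Sigma)\ge1/12$. For small $\delta$, the one-dimensional Gaussian tail gives $\Pr(\|\Sigma^{1/2}g\|^2>\|\Sigma\|\log(1/\delta))\ge4\delta$. These yield the two terms of $\mathrm{OPT}_{\gamma n,\Sigma,\delta}$.

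*Bias term.* Suppose $\epsilon>0$, and let $v$ be a top unit eigenvector of $\Sigma$. Let $P_\pm$ put mass $\epsilon/2$ at $\pm\sqrt{2\|\Sigma\|/\epsilon}\,v$ and the remaining mass at $0$. Both laws have covariance at most $\Sigma$, and their means are $\pm\sqrt{\|\Sigma\|\epsilon/2}\,v$. Sample independently, which corresponds to $K=\Pi$.

With probability at least $1/2$, at most $\epsilon n$ samples are nonzero, and the adversary replaces them all by zero. Any output on this input is at distance at least $\sqrt{\|\Sigma\|\epsilon/2}$ from one of the two means. So under one of the two laws, the error is at least this large with probability at least $1/4$. $\square$

### B.4 Proof of Proposition 3

Let $e\in\{-1,1\}^n$ be uniform subject to $\sum_je_j=0$. Independently, let $\zeta$ equal $1$ or $-1$ with probability $2\delta$ each, and $0$ otherwise. Put

$$\Delta=\frac1{\sqrt{4\delta(n-1)}},\qquad x_j=\mu+e_j+\Delta\zeta.$$

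Each variance is $1+1/(n-1)\le2$. The covariance of two distinct observations is $-1/(n-1)+4\delta\Delta^2=0$.

The sample equals $e$ both when $(\mu,\zeta)=(\Delta,-1)$ and when $(\mu,\zeta)=(-\Delta,1)$. Any output is at distance at least $\Delta$ from one of these two means. So for one of them, the error is at least $\Delta$ with probability at least $\delta$. $\square$
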